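\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{Lower bounds and exceptional kernels for the sample autocorrelation of a continuous-time moving average with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a one-sided Lévy-driven moving average with bounded kernel $f(t)\sim C_dt^{d-1}$ and regularly varying noise of index $\alpha\in(2,4)$, where $0<d<1/\alpha$. Spangenberg found a stable limit for its sample autocorrelations. In discrete time this limit is zero and the convergence is faster. We determine how closely $f$ can follow a power law if the same is to happen in continuous time. If $f(t)=C_dt^{d-1}+O(t^{-m})$ for all $m$, the stable rate is exact at infinitely many lags. For long-memory FICARMA processes and fractional Lévy noise it is exact at all but finitely many lags, and the limits determine an entire stable bridge. For each fixed $m$, however, we construct a $C^\infty$ kernel with remainder $O(t^{-m})$ whose stable limit vanishes at every lag. If $d<1/4$, Bartlett's formula holds for this kernel and every centred noise with finite variance. For continuous kernels whose sampled spectral density is bounded away from zero near $\pi$, vanishing at every lag is possible with remainder $O(1/t)$ and impossible with remainder $o(1/t)$.
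\end{abstract}

\section{Introduction}
Let $(L_t)_{t\in\R}$ be a centred two-sided Lévy process with Lévy measure $\nu$ and $\sigma^2:=\Var(L_1)\in(0,\infty)$, and fix $d\in(0,\frac12)$. By a \emph{kernel} we mean a bounded measurable function $f:\R\to\R$ that vanishes on $(-\infty,0]$ and satisfies $f(t)\sim C_dt^{d-1}$ as $t\to\infty$ for some $C_d>0$. The moving average
\[X_t:=\int_{-\infty}^\infty f(t-s)\,dL_s,\quad t\in\R,\]
then has long memory. Its autocovariances $\gamma(h)$ and autocorrelations $\rho(h)$ are estimated by
\[\hat\gamma_N(h):=\frac1N\sum_{t=1}^NX_tX_{t+h},\qquad \hat\rho_N(h):=\frac{\hat\gamma_N(h)}{\hat\gamma_N(0)},\qquad h\in\N_0.\]

If $f$ is constant on each interval $(k,k+1]$, then $(X_t)_{t\in\Z}$ is a discrete-time moving average with i.i.d.\ noise. This case is covered by Horváth and Kokoszka \cite{HK}. Suppose that the noise is regularly varying with index $\alpha\in(2,4)$ and norming sequence $a_N=N^{1/\alpha+o(1)}$, and that $d<\frac1\alpha$. They proved that $Na_N^{-2}(\hat\gamma_N(h)-\gamma(h))$ converges to $\gamma(h)$ times a stable variable, which is the same for all lags. This variable cancels in the quotient $\hat\rho_N(h)$, so autocorrelations are estimated at a better rate than autocovariances.

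For general kernels the cancellation depends on the bounded $1$-periodic functions
\[G_h(s):=\sum_{k\in\Z}f(s+k)f(s+k+h),\qquad D_h(s):=G_h(s)-\rho(h)G_0(s).\]
For symmetric $L$ without Gaussian part, and under a mild approximation condition on $f$, Spangenberg \cite[Theorem 3.1 and Corollary 4.1]{Sp} obtained
\begin{equation}\label{stable}
\frac N{a_N^2}\big(\hat\rho_N(h)-\rho(h)\big)\dto\frac1{\gamma(0)}\int_0^1D_h(s)\,dM_s,
\end{equation}
where $M$ is an $\frac\alpha2$-stable Lévy process. We call a lag $h\in\N$ \emph{slow} if $D_h$ is not almost everywhere zero. The rate in (\ref{stable}) can be improved precisely at the lags that are not slow, and \cite{Sp} does not discuss whether slow lags exist.

The same functions appear under other moment assumptions. For finite fourth moments, Cohen and Lindner \cite{CL} showed that a multiple of $\int_0^1D_h^2$ has to be added to Bartlett's variance. They noted that it vanishes for the step kernels above and gave an example in which it does not. The closest earlier work is that of Resnick, Samorodnitsky and Xue \cite{RSX} on stable noise. They found that the sample autocorrelation typically has a random limit, and they discussed kernels for which it is non-random at some or all lags. For later results on infinite variance, see Drapatz \cite{Dr} and Fasen-Hartmann and Mayer \cite{FM}.

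In this article we ask how far a good kernel can improve on (\ref{stable}). The answer depends on the tail of $f$. For $m\in\N_0$, we say that $f$ has an \emph{expansion of order $m$} if there are real numbers $c_0=C_d,c_1,\dots,c_m$ with
\begin{equation}\label{expansion}
f(t)=\sum_{j=0}^mc_jt^{d-1-j}+O(t^{-1-m})\quad\mbox{as }t\to\infty.
\end{equation}
We prove three lower bounds and give a matching construction.
\begin{enumerate}
\item If $f$ is completely monotone up to an exponentially small error, then all but finitely many lags are slow. Moreover, the limits in (\ref{stable}) along any infinite set of lags determine the bridge $(M_s-sM_1)_{s\in[0,1]}$ (Section 3).
\item If $f$ has expansions of all orders, then infinitely many lags are slow (Section 4).
\item Let $f$ be continuous, and let the spectral density of $(X_t)_{t\in\Z}$ be at least $c|\omega-\pi|^{2m}$ near $\pi$ for some $c>0$. If (\ref{expansion}) holds with $o$ in place of $O$, then at least one lag is slow (Section 5).
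\item For every $m$ there is a $C^\infty$ kernel with $f(t)=C_dt^{d-1}+O(t^{-1-m})$ that satisfies this spectral condition and has no slow lag (Section 6).
\end{enumerate}
So no finite order suffices in the second statement, and the threshold in the third is sharp for every $m$. The first two statements assume nothing further about $f$ on bounded intervals. Section 2 translates the four statements into rates. For $d<\frac14$, a slow lag makes a fourth moment necessary for $\sqrt N$-consistency, while without slow lags a second moment already gives Bartlett's central limit theorem. Section 7 treats FICARMA processes and fractional Lévy noise and comments on the assumptions. All our lower bounds concern $\hat\rho_N$, not arbitrary estimators.

To our knowledge the four statements are new, but several ideas behind them are classical. We work with the Zak transform of $f$, and Section 5 refines the fact that a continuous Zak transform has a zero, see Janssen \cite{Ja}. Functions whose Zak transform has constant modulus are familiar from orthonormal Gabor bases, see \cite{JHJ}. Section 6 imitates a fractional delay by all-pass filters, in the spirit of Thiran \cite{Th}. A boundary between $O(1/k)$ and $o(1/k)$ also occurs for the coefficients of inner functions, see Newman and Shapiro \cite{NS}.

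We end with some notation. The letter $C$ stands for constants that may change from line to line. Every kernel satisfies
\begin{equation}\label{envelope}
|f(t)|\le C(1+|t|)^{d-1},\quad t\in\R.
\end{equation}
Since $\gamma(h)=\sigma^2\int_0^1G_h$, we have $\int_0^1D_h=0$. We write the Zak transform as
\[F_s(z):=\sum_{k=0}^\infty f(s+k)z^k,\quad s\in[0,1],\ |z|<1.\]
Its coefficients are real and square summable. So it has boundary values in $L^2$, the function $|F_s(e^{i\omega})|^2$ is even in $\omega$, and
\begin{equation}\label{parseval}
G_h(s)=\frac1{2\pi}\int_0^{2\pi}|F_s(e^{i\omega})|^2e^{ih\omega}\,d\omega,\quad h\in\N_0.
\end{equation}
Thus $(X_t)_{t\in\Z}$ has spectral density $\frac{\sigma^2}{2\pi}\Phi$, where $\Phi(\omega):=\int_0^1|F_s(e^{i\omega})|^2\,ds$.

\section{Theorem for the rates of convergence}
For $\alpha\in(2,4)$, let $M$ be the centred Lévy process without Gaussian part whose Lévy measure is $\frac\alpha2y^{-1-\alpha/2}\,dy$ on $(0,\infty)$. Bartlett's matrix $W=(w_{hl})$ has the entries
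\[w_{hl}:=\sum_{k=1}^\infty\big(\rho(k+h)+\rho(k-h)-2\rho(h)\rho(k)\big)\big(\rho(k+l)+\rho(k-l)-2\rho(l)\rho(k)\big).\]
With a standard Brownian motion $B$, the Rosenblatt variable of \cite{HK,Sp} is
\[U_d(1):=2\int_{x_1<x_2<1}\int_0^1(v-x_1)_+^{d-1}(v-x_2)_+^{d-1}\,dv\,dB_{x_1}dB_{x_2}.\]
Part (a) below is Spangenberg's limit (\ref{stable}). We include a short proof because we want it for all kernels and without symmetry.

\begin{theorem}\label{rates}
Let $f$ be a kernel, $H\in\N$ and $\Delta_N:=(\hat\rho_N(h)-\rho(h))_{h=1,\dots,H}$.

(a) Let $y\mapsto\nu(\{|x|>y\})$ be regularly varying with index $-\alpha$, where $\alpha\in(2,4)$ and $d<\frac1\alpha$. Choose $a_N$ with $N\nu(\{|x|>a_N\})\to1$. Then (\ref{stable}) holds jointly for $h=1,\dots,H$. If $h$ is slow and $\varepsilon_N=o(a_N^2/N)$, then $\PP[|\hat\rho_N(h)-\rho(h)|\le\varepsilon_N]\to0$.

(b) If $d<\frac14$, $\E[L_1^4]=\infty$ and $h$ is slow, then $\sqrt N|\hat\rho_N(h)-\rho(h)|\to\infty$ in probability.

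(c) Suppose that none of the lags $1,\dots,H$ is slow. Then, for every centred $L$ with $\sigma^2\in(0,\infty)$,
\begin{align*}
\sqrt N\,\Delta_N&\dto \mathcal N(0,W)&&\mbox{if }d<\tfrac14,\\
N^{1-2d}\Delta_N&\dto C_d^2\|f\|_2^{-2}\,U_d(1)\,(1-\rho(h))_{h=1,\dots,H}&&\mbox{if }d>\tfrac14.
\end{align*}
\end{theorem}

As in \cite{HK,Sp}, we separate diagonal and off-diagonal terms. Let $[L]$ be the quadratic variation of $L$. Put $\tau_N:=\sqrt N$, $\sqrt{N\log N}$ or $N^{2d}$ according as $d<\frac14$, $d=\frac14$ or $d>\frac14$.

\begin{lemma}\label{diagonal}
Fix $h\in\N_0$ and $c\in\R$, and define $\mathcal R_N(L)$ for $N\geq2$ by
\[N\big(\hat\gamma_N(h)-c\hat\gamma_N(0)\big)=\int_{(0,N]}(G_h-cG_0)(-s)\,d[L]_s+\mathcal R_N(L).\]
Then $\E|\mathcal R_N(L)|\le C\sigma^2\tau_N$. Suppose that $L=L'+L''$, where $L''$ is the compensated sum of the jumps of modulus above some level, and let $\sigma''$ be the standard deviation of $L_1''$. Then $\E|\mathcal R_N(L)-\mathcal R_N(L')|\le C\sigma\sigma''\tau_N$. The constants depend only on $f$, $h$ and $c$.
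\end{lemma}

\begin{proof}
The function $g:=f(\cdot+h)-cf$ also satisfies (\ref{envelope}). The left-hand side equals $\sum_{t=1}^N\int f(t-s)\,dL_s\int g(t-s)\,dL_s$. Integration by parts for square integrable martingales gives
\[\mathcal R_N(L)=\int_\R E_N(s)\,d[L]_s+\int_\R\int_{(-\infty,s)}k_N(u,s)\,dL_u\,dL_s\]
with
\begin{align*}
E_N(s)&:=\sum_{t\in\Z}\big(1_{(0,N]}(t)-1_{(0,N]}(s)\big)(fg)(t-s),\\
k_N(u,s)&:=\sum_{t=1}^N\big(f(t-u)g(t-s)+g(t-u)f(t-s)\big).
\end{align*}
For fixed $u$, at most $2\min(N,1+|u|)$ integers $t$ satisfy $1_{(0,N]}(t)\ne1_{(0,N]}(t-u)$. Therefore
\[\|E_N\|_1\le C\int_\R(1+|u|)^{2d-2}\min(N,1+|u|)\,du\le CN^{2d}\le C\tau_N.\]
From $\int(1+|u|)^{d-1}(1+|u+n|)^{d-1}du\le C(1+|n|)^{2d-1}$ we get
\[\|k_N\|_2^2\le C\sum_{t,t'=1}^N(1+|t-t'|)^{4d-2}\le C\tau_N^2.\]
The first integral in $\mathcal R_N(L)$ has $L^1(\PP)$-norm at most $\sigma^2\|E_N\|_1$. By Itô's isometry, the second has $L^2(\PP)$-norm at most $\sigma^2\|k_N\|_2$. This proves the first bound. The second follows in the same way from $[L]-[L']=[L'']$ and $dL_udL_s-dL'_udL'_s=dL''_udL_s+dL'_udL''_s$.
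\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
The lemma with $h=c=0$ and the law of large numbers give $\hat\gamma_N(0)\to\gamma(0)$ in probability. With $c=\rho(h)$ the lemma reads
\begin{equation}\label{linearise}
N\hat\gamma_N(0)\big(\hat\rho_N(h)-\rho(h)\big)=\int_{(0,N]}D_h(-s)\,d[L]_s+\mathcal R_N(L).
\end{equation}

(a) Here $\tau_N=o(a_N^2)$. Let $D$ be a linear combination of $D_1,\dots,D_H$, and let $\nu_N$ be the image of $N\nu$ under $x\mapsto x^2/a_N^2$. Since $\int_0^1D=0$,
\[\E\exp\Big(\frac i{a_N^2}\int_{(0,N]}D(-s)\,d[L]_s\Big)=\exp\int_0^1\!\!\int_0^\infty\big(e^{iD(s)y}-1-iD(s)y\big)\,\nu_N(dy)\,ds.\]
The integrand is bounded by $C\min(y,y^2)$. We have $\nu_N((y,\infty))\to y^{-\alpha/2}$, and Karamata's theorem \cite[Section 1.6]{BGT} gives
\[\int_{(0,\varepsilon]}y^2\,\nu_N(dy)\to\frac{\alpha\,\varepsilon^{2-\alpha/2}}{4-\alpha},\qquad\int_{(1/\varepsilon,\infty)}y\,\nu_N(dy)\to\frac{\alpha\,\varepsilon^{\alpha/2-1}}{\alpha-2}.\]
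Both limits tend to $0$ with $\varepsilon$. Hence the expectation converges to $\E\exp(i\int_0^1D\,dM)$, which proves (\ref{stable}) jointly. At a slow lag the limit is a non-degenerate stable law and has no atom at $0$.

(b) Put $Y_N:=N^{-1/2}\int_{(0,N]}D_h(-s)\,d[L]_s$. For $\theta\ne0$,
\[-\log|\E e^{i\theta Y_N}|=N\int_0^1\!\!\int_\R\Big(1-\cos\frac{\theta D_h(s)x^2}{\sqrt N}\Big)\,\nu(dx)\,ds\to\infty\]
by Fatou's lemma, because $\int_0^1D_h^2>0$ and $\int x^4\,\nu(dx)=\infty$. Integrating $\E e^{i\theta Y_N}$ against the standard normal density gives $\E e^{-Y_N^2/2}\to0$. So $|Y_N|\to\infty$ in probability, while $N^{-1/2}\mathcal R_N(L)$ is tight.

(c) Both limits are known if $\E[L_1^4]<\infty$. For $d<\frac14$, Theorem 3.5(c) of \cite{CL} applies to every kernel, see \cite[Remark 4.1]{Sp}. It states that $\sqrt N\Delta_N$ is asymptotically centred normal with covariances
\begin{equation}\label{CLvariance}
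w_{hl}+\gamma(0)^{-2}\int x^4\,\nu(dx)\int_0^1D_hD_l,
\end{equation}
and here the second term is zero. For $d>\frac14$, Theorem 2.1 and Corollary 4.1 of \cite{Sp} give the stated limit for every kernel.

To remove the fourth moment we truncate, as in \cite[Lemma 5.5]{HK}. Let $Y$ be the claimed limit, whose law does not depend on $L$, and put $S_N(L):=\tau_N^{-1}N\hat\gamma_N(0)\Delta_N$. Split $L=L'+L''$ as in Lemma \ref{diagonal}, at a level so high that $L'\neq0$. Since $L'$ has all moments, $S_N(L')\dto\Var(L'_1)\|f\|_2^2\,Y$. The integral in (\ref{linearise}) vanishes for both $L$ and $L'$, so $\E|S_N(L)-S_N(L')|\le C\sigma\sigma''$ for all $N\geq2$. As the level tends to infinity, $\sigma''\to0$ and $\Var(L_1')\to\sigma^2$. Theorem 3.2 of \cite{Bi} now gives $S_N(L)\dto\gamma(0)Y$.
\end{proof}

\section{Theorem for completely monotone tails}
In this section we assume that there are $\delta>0$ and a finite positive measure $\mu$ on $(0,\delta]$ with
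\begin{equation}\label{cm}
f(t)=\int e^{-xt}\,\mu(dx)+O(e^{-\delta t})\quad\mbox{as }t\to\infty.
\end{equation}
In discrete time all $D_h$ are zero. Under (\ref{cm}) they span as much as the identity $\int_0^1D_h=0$ allows.

\begin{theorem}\label{complete}
Let $f$ be a kernel satisfying (\ref{cm}), let $J\subset\N$ be infinite and let $1\le p<\infty$. Then the span of $\{D_h:h\in J\}$ is dense in $\{g\in L^p([0,1]):\int_0^1g=0\}$. In particular, all but finitely many lags are slow.
\end{theorem}

\begin{remark}
Take $p=\frac\alpha2$ and $g=1_{[0,s]}-s$. Convergence of integrands in $L^{\alpha/2}$ implies convergence in probability of the stable integrals. So $M_s-sM_1$ is a limit in probability of linear combinations of the variables $\int_0^1D_h\,dM$, $h\in J$.
\end{remark}

We begin with a consequence of long memory that holds for every kernel and is used in all three lower bounds.

\begin{lemma}\label{largelags}
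Let $f$ be a kernel. The functions $h^{1-2d}G_h$, $h\in\N$, are uniformly bounded and converge pointwise to a positive constant. If $s\in[0,1]$ and $D_h(s)=0$ for all $h>H$, then $G_h(s)=\int_0^1G_h$ for $h=0$ and for all $h>H$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$ we have
\[h^{1-2d}G_h(s)=\int_0^\infty h^{2-2d}f(s+\lfloor hx\rfloor)f(s+\lfloor hx\rfloor+h)\,dx.\]
By (\ref{envelope}) the integrand is dominated by the integrable function $Cx^{d-1}(1+x)^{d-1}$, and it converges to $C_d^2x^{d-1}(1+x)^{d-1}$. This proves the first claim and shows that $G_h(s)/\int_0^1G_h\to1$. The equation $D_h(s)=0$ says that $G_h(s)\int_0^1G_0=G_0(s)\int_0^1G_h$. Letting $h\to\infty$ gives $G_0(s)=\int_0^1G_0$, and the second claim follows.
\end{proof}

\begin{lemma}\label{annihilator}
Let $f$ be a kernel satisfying (\ref{cm}), and let $\kappa\in L^1([0,1])$ be real and not almost everywhere zero. Then $\int_0^1G_h\kappa\ne0$ for all sufficiently large $h$.
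\end{lemma}

\begin{proof}
If $\int_0^1\kappa\ne0$, this follows from Lemma \ref{largelags}. So let $\int_0^1\kappa=0$ and extend $\kappa$ periodically. Its Laplace transform
\[k(x):=\int_0^\infty e^{-xt}\kappa(t)\,dt=\frac1{1-e^{-x}}\int_0^1e^{-xs}\kappa(s)\,ds,\quad x>0,\]
has a removable singularity at $0$ and extends holomorphically to the strip $|\operatorname{Im}x|<2\pi$. Write $f(t)=\int e^{-yt}\mu(dy)+r(t)$, where $|r(t)|\le Ce^{-\delta t}$ for all $t\ge0$. For $x>0$,
\[\Lambda(x):=\int_0^\infty e^{-xt}f(t)\kappa(t)\,dt=\int k(x+y)\,\mu(dy)+\int_0^\infty e^{-xt}r(t)\kappa(t)\,dt.\]
The right-hand side is real-analytic on $(-\delta,\infty)$. Since $f(t)>0$ for large $t$, the function $f\kappa$ is not almost everywhere zero, and hence $\Lambda\not\equiv0$. Replacing $\kappa$ by $-\kappa$ if necessary, we find $\varepsilon\in(0,\delta)$ with $\Lambda>0$ on $(0,\varepsilon]$. Fubini's theorem applies by (\ref{envelope}) and gives
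\begin{align*}
\int_0^1G_h\kappa&=\int_0^\infty f(t)f(t+h)\kappa(t)\,dt=\int e^{-xh}\Lambda(x)\,\mu(dx)+O(e^{-\delta h})\\
&\ge e^{-\varepsilon h/2}\int_{(0,\varepsilon/2]}\Lambda\,d\mu-Ce^{-\varepsilon h}.
\end{align*}
We have $\mu((0,\varepsilon/2])>0$, because $f$ does not decay exponentially. So the last line is positive for large $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complete}]
Let $\kappa\in L^1([0,1])$ satisfy $\int_0^1D_h\kappa=0$ for all $h\in J$, and put $c:=\int_0^1G_0\kappa/\int_0^1G_0$. Then $\int_0^1G_h(\kappa-c)=\int_0^1D_h\kappa=0$ for $h\in J$. By Lemma \ref{annihilator}, $\kappa=c$ almost everywhere. Density follows from the Hahn--Banach theorem. If infinitely many lags were not slow, we could take them as $J$, and the span would be $\{0\}$.
\end{proof}

\section{Theorem for expansions of all orders}
We now allow any error that decays faster than all powers. The function $\Lambda$ of the last section need then not be analytic at $0$. We obtain analyticity from the reflection principle instead.

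\begin{theorem}\label{allorders}
If a kernel has an expansion of order $m$ for every $m\in\N_0$, then infinitely many lags are slow.
\end{theorem}

For $s\in(0,1)$ and $\re p>0$ put
\[\Psi_s(p):=e^{-sp}F_s(e^{-p})=\sum_{k=0}^\infty f(s+k)e^{-(s+k)p}.\]
The next lemma says that the singular part of $\Psi_s$ at $0$ does not depend on $s$.

\begin{lemma}\label{lerch}
Let $f$ be as in Theorem \ref{allorders} and let $s,s'\in(0,1)$. Then $\Psi_s$ extends continuously to $\{\re p\ge0,\ 0<|p|<2\pi\}$. There are real numbers $\beta_0,\beta_1,\dots$ such that, as $p\to0$ in this set,
\[\Psi_s(p)\sim C_d\Gamma(d)p^{-d}\quad\mbox{and}\quad\Psi_s(p)-\Psi_{s'}(p)=\sum_{n<m}\beta_np^n+O(|p|^m)\ \mbox{ for all }m\in\N.\]
\end{lemma}

\begin{proof}
We use Lerch's formula \cite[1.11(8)]{Er}. For real $b\notin\Z$, $\re p>0$ and $|p|<2\pi$, it states that
\[\sum_{k=0}^\infty(s+k)^{b-1}e^{-(s+k)p}=\Gamma(b)p^{-b}+\sum_{n=0}^\infty\zeta(1-b-n,s)\frac{(-p)^n}{n!},\]
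where $\zeta$ is the Hurwitz zeta function. Take the expansion of order $m+1$ and apply the formula with $b=d-j$, $0\le j\le m+1$. The terms $c_j\Gamma(d-j)p^{j-d}$ are the same for $s$ and $s'$. The remainder $r(t)=O(t^{-2-m})$ of the expansion satisfies $\sum_k(s+k)^m|r(s+k)|<\infty$. Hence $\sum_kr(s+k)e^{-(s+k)p}$ is continuous on $\re p\ge0$, and by Taylor's formula it equals a real polynomial plus $O(|p|^m)$ there. The coefficients $\beta_n$ do not depend on $m$, since asymptotic expansions are unique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{allorders}]
Suppose that no lag $h>H$ is slow. Choose distinct $s,s'\in(0,1)$ at which all $D_h$ with $h>H$ vanish. By Lemma \ref{largelags}, $G_h(s)=G_h(s')$ for $h>H$. By (\ref{parseval}) and continuity, there is a trigonometric polynomial $T$ with
\[T(\omega)=|\Psi_s(i\omega)|^2-|\Psi_{s'}(i\omega)|^2=\re\Big[(\Psi_s-\Psi_{s'})(i\omega)\,\overline{(\Psi_s+\Psi_{s'})(i\omega)}\Big]\]
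for $0<|\omega|\le\pi$.

1. Assume that some coefficient in Lemma \ref{lerch} is non-zero, and let $\beta_n$ be the first. Since $\cos(\pi(n+d)/2)\ne0$, we get
\[T(\omega)\sim2\beta_nC_d\Gamma(d)\cos\frac{\pi(n+d)}2\;\omega^{n-d}\quad\mbox{as }\omega\downarrow0.\]
This is impossible, because $T$ is analytic and $n-d\notin\Z$. So $\Psi_s-\Psi_{s'}=O(|p|^m)$ for all $m$. Then $T$ vanishes to infinite order at $0$, and hence $T\equiv0$.

2. Consider $V:=F_s/F_{s'}$ near the point $1$ in the closed unit disc. By step 1 and Lemma \ref{lerch},
\begin{equation}\label{flat}
V(z)=z^{s'-s}+O(|1-z|^m)\quad\mbox{for all }m.
\end{equation}
With $V(1):=1$, the function $V$ is continuous and non-zero near $1$ and holomorphic inside the disc. It has modulus one on an arc around $1$, because $T\equiv0$. By the Schwarz reflection principle, $V$ extends holomorphically to a full neighbourhood of $1$. Now (\ref{flat}) forces $V(z)=z^{s'-s}$ there. The identity theorem gives
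\[F_s(x)=x^{s'-s}F_{s'}(x),\quad0<x<1.\]
Both $F_s$ and $F_{s'}$ are non-zero power series. Letting $x\downarrow0$ shows that $s'-s\in\Z$, a contradiction.
\end{proof}

\section{Theorem for expansions of finite order}
The last two theorems came from the singularity of the spectrum at frequency $0$. For continuous kernels there is another obstruction at frequency $\pi$, and it needs only a finite expansion.

\begin{theorem}\label{finiteorder}
Let $m\in\N_0$, and let $f$ be a kernel that is continuous on $\R$ and satisfies
\[f(t)=\sum_{j=0}^mc_jt^{d-1-j}+o(t^{-1-m})\quad\mbox{as }t\to\infty.\]
Suppose that $\Phi(\omega)\ge c|\omega-\pi|^{2m}$ for some $c>0$ and almost all $\omega$ near $\pi$. Then at least one lag is slow.
\end{theorem}

\begin{proof}
Suppose that no lag is slow. By (\ref{envelope}) the functions $G_h$ are continuous, so all $D_h$ vanish everywhere. Lemma \ref{largelags} and (\ref{parseval}) give, for every $s\in[0,1]$,
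\begin{equation}\label{samemodulus}
|F_s(e^{i\omega})|^2=\Phi(\omega)\quad\mbox{for almost all }\omega.
\end{equation}

1. For $n\ge2$ put $x_n:=-1+\frac1n$. The function $s\mapsto F_s(x_n)$ is real and continuous. Since $f(0)=0$, we have $F_0(x_n)=x_nF_1(x_n)$, and $x_n<0$. By the intermediate value theorem there is $s_n\in[0,1]$ with
\begin{equation}\label{zero}
F_{s_n}(x_n)=0.
\end{equation}

2. Write $F_s(z)=P_s(z)+\sum_{k\ge0}r_k(s)z^k$, where
\[P_s(z):=\sum_{j=0}^mc_j\sum_{k=1}^\infty(s+k)^{d-1-j}z^k=\sum_{j=0}^m\frac{c_j}{\Gamma(j+1-d)}\int_0^\infty\frac{z\,x^{j-d}e^{-(s+1)x}}{1-ze^{-x}}\,dx.\]
The integrals show that $P_s$ is holomorphic and bounded on $|z+1|<1$, uniformly in $s$. By assumption, $\bar r_k:=\sup_s|r_k(s)|=o(k^{-1-m})$. For $l<m$ the series $\sum k^l\bar r_k$ converges, so $F_s$ has $l$ continuous derivatives near $-1$ in the closed unit disc.

3. Let $I_n:=[\pi-\frac1n,\pi+\frac1n]$. Fix $j\in\{0,\dots,m\}$ and assume that
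\begin{equation}\label{induction}
F_s^{(l)}(-1)=0\quad\mbox{for all }l<j\mbox{ and all }s\in[0,1].
\end{equation}
For $j=0$ this assumption is empty. We claim that
\begin{equation}\label{small}
\int_{I_n}\Phi(\omega)\,d\omega=o(n^{-2j-1}).
\end{equation}
Split $F_{s_n}=S_n+T_n$ with $T_n(z):=\sum_{k>n}r_k(s_n)z^k$. From $\bar r_k=o(k^{-1-j})$ we obtain
\begin{equation}\label{tail}
T_n(x_n)=o(n^{-j}),\qquad\int_0^{2\pi}|T_n(e^{i\omega})|^2\,d\omega=o(n^{-2j-1}),
\end{equation}
and, by (\ref{induction}), $S_n^{(l)}(-1)=-T_n^{(l)}(-1)=o(n^{l-j})$ for $l<j$.

The convex set $K_n:=\{|z|\le1,\ |z+1|\le\frac1n\}$ contains $x_n$ and all $e^{i\omega}$ with $\omega\in I_n$. On $K_n$,
\[|S_n^{(j+1)}|\le C+\sum_{k\le n}k^{j+1}\bar r_k=o(n).\]
With $\xi_n:=S_n^{(j)}(-1)/j!$, Taylor's formula therefore gives
\[S_n(z)=\xi_n(1+z)^j+o(n^{-j})\quad\mbox{uniformly on }K_n.\]
At $z=x_n$, equations (\ref{zero}) and (\ref{tail}) show that $\xi_n\to0$. Thus $S_n=o(n^{-j})$ uniformly on $K_n$. Together with (\ref{tail}), and (\ref{samemodulus}) for $s=s_n$, this proves (\ref{small}).

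4. If $j<m$, then (\ref{induction}) gives, for every $s$,
\[F_s(e^{i\omega})=\frac{F_s^{(j)}(-1)}{j!}(1+e^{i\omega})^j+o(|\omega-\pi|^j).\]
By (\ref{samemodulus}) and (\ref{small}), $F_s^{(j)}(-1)=0$. So (\ref{induction}) holds for $j+1$. By induction, (\ref{small}) holds for $j=m$, which contradicts the assumption on $\Phi$.
\end{proof}

\section{Theorem for smooth kernels without slow lags}
We now show that Theorems \ref{allorders} and \ref{finiteorder} are sharp with respect to the remainder. The spectral density of the examples can largely be prescribed.

\begin{theorem}\label{example}
Let $m\in\N_0$. Let $\chi$ be holomorphic near the closed unit disc, with real Taylor coefficients and $\chi(1)>0$, and put
\[\phi(z):=(1-z)^{-d}(1+z)^m\chi(z).\]
Then there is a kernel $f\in C^\infty(\R)$ that has no slow lag, has an expansion of order $m$, and satisfies $\Phi(\omega)=|\phi(e^{i\omega})|^2$. For any given $C_d>0$, one can choose a zero-free $\chi$ for which
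\[f(t)=C_dt^{d-1}+O(t^{-1-m}).\]
\end{theorem}

\begin{remark}
If $\chi(-1)\ne0$, then $f$ meets all assumptions of Theorem \ref{finiteorder}, except that $o$ has become $O$. For $m=0$ and $\chi=1$ the kernel is given by
\[\sum_{k=0}^\infty f(s+k)z^k=(1-z)^{-d}\,\frac{q(s)+z}{1+q(s)z},\quad s\in[0,1],\]
where $q:[0,1]\to[0,1]$ is smooth, equals $0$ near $0$ and equals $1$ near $1$. The zero required by (\ref{zero}) lies at $-q(s)$. It leaves the disc through $-1$, where it is cancelled by a pole.
\end{remark}

We will take $F_s=\phi u_s$ with $|u_s|=1$ on the unit circle. For (\ref{expansion}) to hold, $u_s/u_0$ has to imitate $z^{-s}$ near $z=1$. For $\lambda\ge0$ define the Blaschke factor
\[b_\lambda(z):=\frac{1-\lambda y}{1+\lambda y}=\frac{q+z}{1+qz},\qquad\mbox{where }y:=\frac{1-z}{1+z},\quad q:=\frac{1-\lambda}{1+\lambda}.\]
It has modulus one on the unit circle, and $b_1(z)=z$, $b_0(z)=1$. Near $z=1$,
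\begin{equation}\label{logb}
\log b_\lambda(z)=-2\sum_{j\ \mathrm{odd}}\frac{\lambda^jy^j}j.
\end{equation}
Fix a $C^\infty$ function $\lambda_0:[0,1]\to[0,1]$ that equals $1$ near $0$ and $0$ near $1$.

\begin{lemma}\label{delay}
There are $n\in\N$ and $1$-periodic $C^\infty$ functions $\lambda_1,\dots,\lambda_m:\R\to[\frac12,m+1]$ such that the products
\[v_s:=\prod_{l=1}^mb_{\lambda_l(s)}^{\,n}\quad(s\in\R),\qquad u_s:=b_{\lambda_0(s)}v_s\quad(s\in[0,1])\]
have the following property. For every $s\in[0,1]$, the function $u_s(z)-z^{-s}u_0(z)$ vanishes at $z=1$ to order at least $m+1$.
\end{lemma}

\begin{proof}
For $m=0$ we have $v_s=1$ and $u_s(1)=1$, which suffices. Let $m\ge1$, and let $j$ run through $1,3,\dots,2m-1$. The function $e_j(s):=1-s-\lambda_0(s)^j$ equals $-s$ near $0$ and $1-s$ near $1$. So it extends to a $1$-periodic $C^\infty$ function.

At the point $(1,2,\dots,m)$, the Jacobian determinant of $(\lambda_1,\dots,\lambda_m)\mapsto(\sum_l\lambda_l^j)_j$ is a non-zero multiple of the Vandermonde determinant of $1^2,\dots,m^2$. For large $n$, the inverse function theorem therefore gives smooth $1$-periodic functions with $|\lambda_l(s)-l|\le\frac12$ and
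\[\sum_{l=1}^m\lambda_l(s)^j=\sum_{l=1}^ml^j+\frac{e_j(s)}n.\]
By (\ref{logb}), the coefficient of $y^j$ in $\log u_s-\log u_0$ is
\[-\frac2j\big(\lambda_0(s)^j+e_j(s)-1\big)=\frac{2s}j.\]
This is also the coefficient of $y^j$ in $-s\log z=-s\log b_1(z)$. Even powers do not occur, so the two functions differ by $O(y^{2m+1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
1. Put $f(t):=0$ for $t<0$. For $s\in[0,1)$ and $k\in\N_0$, let $f(s+k)$ be the coefficient of $z^k$ in $\phi u_s$. The Taylor coefficients of $b_\lambda$ are real polynomials in $q$, so $f$ is real and smooth between the integers. We have $u_s=zv_s$ for small $s\ge0$ and $u_{1+s}=v_s$ for small $s\le0$. Hence, for small $s$ of either sign, $f(k+s)$ is the coefficient of $z^k$ in $z\phi v_s$. Thus $f\in C^\infty(\R)$ and $f(0)=0$.

Since $d<\frac12$, the function $F_s=\phi u_s$ has square summable coefficients. On the unit circle $|F_s|=|\phi|$. So $\Phi=|\phi|^2$, and by (\ref{parseval}) every $G_h$ is constant. Hence all $D_h$ vanish. It remains to prove (\ref{expansion}) with $c_0>0$, which also shows that $f$ is a kernel.

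2. Choose $1<R_1<R_2<R_3$ such that $\chi$ and all $v_s$ are holomorphic and uniformly bounded on $|z|<R_3$. This is possible because $\lambda_l(s)\in[\frac12,m+1]$ for $l\ge1$. Fix $s$, and let $q\in[0,1]$ be the parameter of $b_{\lambda_0(s)}$. All constants below are independent of $s$.

Since $R_2(1-qR_1)-R_1(1-qR_2)=R_2-R_1$, one of the radii $R\in\{R_1,R_2\}$ satisfies $|1-qR|\ge(R_2-R_1)/(R_1+R_2)$. Then $|F_s|\le C$ on $|z|=R$. In Cauchy's formula for $f(s+k)$, move the contour to the boundary of the disc $|z|<R$ slit along $[1,R)$. The singularity at $1$ is integrable, and we obtain
\begin{equation}\label{contour}
f(s+k)=\frac{\sin\pi d}\pi\int_1^R\frac{(1+x)^m\chi(x)u_s(x)}{(x-1)^d\,x^{k+1}}\,dx-\varrho_k(s)+O(R_1^{-k}).
\end{equation}
Here $\varrho_k(s)$ is the residue of $F_s(z)z^{-k-1}$ at $-1/q$ if $1<1/q<R$, and it is $0$ otherwise. In the first case
\[\varrho_k(s)=\phi(-1/q)\,v_s(-1/q)\,\frac{q^2-1}{q^2}\,(-q)^{k+1}.\]
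The factor $(1+z)^m$ gives $|\phi(-1/q)|\le C(1-q)^m$. Therefore
\[|\varrho_k(s)|\le C(1-q)^{m+1}e^{-(1-q)k}\le Ck^{-1-m}.\]

3. The functions $u_s(z)-z^{-s}u_0(z)$ are holomorphic and uniformly bounded on a fixed neighbourhood of $[1,R_2]$. By Lemma \ref{delay} and Cauchy's estimates, they are at most $C(x-1)^{m+1}$ in modulus on this interval. So replacing $u_s(x)$ by $x^{-s}u_0(x)$ in (\ref{contour}) causes an error $O(k^{d-2-m})$. Substitute $x=e^p$ and write $t=s+k$. This gives
\[f(t)=\frac{\sin\pi d}\pi\int_0^{\log R}p^{-d}\,\Theta(p)\,e^{-tp}\,dp+O(t^{-1-m}),\]
where
\[\Theta(p):=\Big(\frac p{e^p-1}\Big)^d(1+e^p)^m\chi(e^p)u_0(e^p)=\sum_{j=0}^m\theta_jp^j+O(p^{m+1})\]
does not depend on $s$. Termwise integration yields (\ref{expansion}) with $c_j=\pi^{-1}\sin(\pi d)\Gamma(j+1-d)\theta_j$. In particular, $c_0=2^m\chi(1)/\Gamma(d)>0$.

4. The function $u_0$ does not depend on $\chi$, and $u_0(1)=1$. Let $Q$ be the Taylor polynomial of degree $m$ at $x=1$ of
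\[\log\Big[\frac{C_d\Gamma(d)}{(1+x)^mu_0(x)}\Big(\frac{x-1}{\log x}\Big)^d\Big],\]
and take $\chi:=e^Q$. Then $\Theta(p)=C_d\Gamma(d)+O(p^{m+1})$, so $c_0=C_d$ and $c_1=\dots=c_m=0$.
\end{proof}

\section{Remarks}
The two classes of examples considered in \cite{Sp} fall under the strongest of our lower bounds. The FICARMA kernel of \cite{BM} has Laplace transform $p^{-d}b(p)/a(p)$. Here $a$ and $b$ are real polynomials with $\deg b<\deg a$, and all roots of $a$ have negative real part. Fractional Lévy noise has the kernel $(t_+^d-(t-1)_+^d)/\Gamma(d+1)$.

\begin{propo}
For fractional Lévy noise, and for FICARMA processes with $b(0)\ne0$, the conclusions of Theorem \ref{complete} hold.
\end{propo}

\begin{proof}
For FICARMA processes we may assume $b(0)/a(0)>0$, since $f$ and $-f$ have the same $D_h$. Then $f$ is a kernel by \cite[Proposition 4.1]{Sp}. Choose $\delta>0$ so small that $a$ has no root in $\re p\ge-\delta$ and $b/a>0$ on $[-\delta,0]$. In the Laplace inversion formula, move the contour to $\re p=-\delta$, with a loop around $[-\delta,0]$. The transform is $O(|p|^{-1-d})$ at infinity, so
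\[f(t)=\frac{\sin\pi d}\pi\int_0^\delta e^{-xt}x^{-d}\,\frac{b(-x)}{a(-x)}\,dx+O(e^{-\delta t}).\]
For fractional Lévy noise and $t\ge2$,
\[f(t)=\frac1{\Gamma(d)}\int_{t-1}^tu^{d-1}\,du=\frac{\sin\pi d}\pi\int_0^\infty e^{-xt}x^{-d}\,\frac{e^x-1}x\,dx,\]
and the range $x>1$ contributes $O(e^{-t})$. So (\ref{cm}) holds in both cases.
\end{proof}

Let $d<\frac14$. In these models Bartlett's central limit theorem fails at all but finitely many lags, unless $L$ is a Brownian motion. This follows from (\ref{CLvariance}) if $\E[L_1^4]<\infty$ and from Theorem \ref{rates}(b) otherwise. In contrast, ARFIMA processes have smooth continuous-time counterparts for which it never fails.

\begin{coro}
Let $d<\frac14$, and let $\rho$ be the autocorrelation function of a causal ARFIMA process with memory parameter $d$ whose moving average polynomial does not vanish at $1$. Then there is a kernel $f\in C^\infty(\R)$ with $f(t)=C_dt^{d-1}+O(1/t)$ and with autocorrelation $\rho$ at the integer lags such that
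\[\sqrt N\big(\hat\rho_N(h)-\rho(h)\big)_{h=1,\dots,H}\dto \mathcal N(0,W)\]
for every $H\in\N$ and every centred Lévy process with $\sigma^2\in(0,\infty)$.
\end{coro}

\begin{proof}
In Theorem \ref{example} take $m=0$, and let $\chi$ be the quotient of the moving average and autoregressive polynomials, with the sign chosen so that $\chi(1)>0$. Then apply Theorem \ref{rates}(c).
\end{proof}

\begin{remark}
The finite exceptional set in Theorem \ref{complete} can be arbitrarily large. Given $H$, put $\tilde f(t):=C_dt^{d-1}1_{\{t>3H(H+1)\}}$, and let $\tilde G_h$ be the associated periodic functions. With $k_h:=3Hh$, define
\[f:=\tilde f+\sum_{h=1}^H\big(1_{(k_h,k_h+1]}-\tilde G_h\,1_{(k_h+h,k_h+h+1]}\big).\]
This kernel satisfies (\ref{cm}). Different summands are too far apart to interact at lags up to $H$. So $G_h=\tilde G_h-\tilde G_h=0$ for $1\le h\le H$, and none of these lags is slow.
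\end{remark}

\begin{remark}
Continuity cannot be dropped from Theorem \ref{finiteorder}. The step kernel $C_d\lceil t\rceil^{d-1}1_{\{t>0\}}$ has no slow lag and satisfies the other assumptions with $m=0$. The condition on $\Phi$ cannot be dropped either, as Theorem \ref{example} with $m+1$ in place of $m$ shows. Finally, Theorem \ref{complete} depends on long memory. The Ornstein--Uhlenbeck function $e^{-t}1_{\{t>0\}}$ satisfies (\ref{cm}), but $G_h=e^{-h}G_0$ for all $h$.
\end{remark}

\end{document}
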